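\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for\\ Constrained Mass Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Optimal mass transport with convex constraints on the density and the momentum leads to a saddle point problem in Hilbert space. Kerrache and Nakauchi proposed Uzawa type algorithms for this problem and proved, through a long series of estimates, that two of them converge. This paper gives one short proof for both. Their augmented Lagrangian is the original Lagrangian plus a quadratic form in the residuals. In terms of these residuals, each algorithm is a prediction-correction scheme in the sense of He and Yuan, and one identity between four squared distances replaces the estimates. All the original conclusions are obtained for the whole original range of step sizes. Coercivity is not assumed, and uniform convexity is needed only for strong convergence.
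\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:introduction}

Optimal transport compares two distributions of mass by the least effort needed to move one onto the other. The fluid dynamic formulation of Benamou and Brenier \cite{BB} produces the entire path between them. It is therefore a natural setting for models in which the path must avoid an obstacle, respect a capacity or pay for congestion \cite{BJO,PPO}. Kerrache and Nakauchi \cite{KN} introduced algorithms that accept general convex constraints of this kind. Their main result \cite[Theorem 2]{KN} is the convergence of the first of these algorithms, and a companion result \cite[Theorem 3]{KN} covers a variant with explicit multiplier updates. The purpose of this paper is to prove both by one short argument.

The algorithms have three original unknowns, collected here in a vector $x$, and four auxiliary unknowns, collected in a vector $z$. At a solution, $z$ is a linear copy $Px$ of $x$. The starting point is that the augmented Lagrangian differs from the original one only by a quadratic form in $Px-z$. This leads to two facts about a single iteration. First, $x^n$ satisfies the optimality conditions of the original problem up to the error $P^t(z^{n+1}-z^n)$. Second, the step size condition ensures that $z^{n+1}$ is closer to $Px^n$ than $z^n$ is. The convergence argument uses only these two facts, so it is the same for both algorithms.

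Section \ref{sec:related-work} discusses earlier proofs and the ideas borrowed from them. Section \ref{sec:problem} sets out the problem, and Section \ref{sec:methods} states the algorithms and the theorems. A brief conclusion follows. The complete proofs are in the supporting material at the end of the paper.

\section{Related Work}
\label{sec:related-work}

The analysis in \cite{KN} is modeled on the augmented Lagrangian theory of \cite{FG,GL}. It tracks the seven unknowns separately, controls cross terms by inequalities with free parameters, and derives strong convergence from the convergence of the Lagrangian values by a midpoint argument. The proof of the main theorem takes about fifty displayed formulas, and the variant needs about twenty more. Wu and Rantzer \cite{WR} apply the variant to nonlinear control systems and quote its convergence from \cite{KN}. We know of no other proof of either theorem.

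The closest method to ours is the prediction-correction framework of He and Yuan \cite{HY12,HY22}. The two statements of Lemma \ref{lem:step} correspond to their prediction step and their convergence condition. The four-point identity that leads to \eqref{eq:fejer} is the one in their proof of \cite[Theorem 2.1]{HY22}, which concerns linearly constrained problems in finite dimension. Writing optimality conditions with a subdifferential and a skew operator is also a known device \cite{BAC}, and the argument for the uniqueness of the weak limit is Opial's \cite{Opial}.

The algorithms are also related to the projective splitting of Eckstein and Svaiter \cite{ES}, extended in \cite{ACS}. In a product space, the vectors $d$ and $e$ used below are the update directions of sequential and parallel members of that family. Versions with fixed steps are studied in \cite{Giselsson,MBG}. A proof through that theory would still need the algorithms to be rewritten as in Lemma \ref{lem:step}. It would add the machinery of maximal monotone operators, and the Lagrangian values would remain to be treated.

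The contribution here is the decoupling \eqref{eq:decoupling}, the choice of state and metric that puts both algorithms in prediction-correction form, and the direct derivation of all the conclusions from that form. No result of the works above is invoked. The only outside facts used are those of Proposition \ref{prop:facts}.

\section{Problem Statement}
\label{sec:problem}

Let $V$ and $H$ be real Hilbert spaces. The problem is to find a saddle point of
\begin{equation}
\label{eq:L}
\Lag(\phi,q,\mu)=F(q)+G(\phi)-I(\mu)+\ip{\mu}{B\phi-q},
\end{equation}
minimizing in $(\phi,q)\in V\times H$ and maximizing in $\mu\in H$. Saddle points are understood to have finite value. We assume throughout that
\begin{enumerate}
\item $G$ on $V$, and $F$ and $I$ on $H$, are proper, convex and lower semi-continuous;
\item $B:V\to H$ is a bounded linear operator, injective and with closed range.\footnote{Boundedness is implicit in \cite{KN}, where the adjoint $B^t$ is used. Without it the iterates need not exist. Take $V=H$, $F=G=I=|\cdot|^2$ and the bijection $B\phi=\phi+\ell(\phi)h$, where $\ell$ is a discontinuous linear form vanishing at $h\ne0$. For $p^0=h$ and $\mu^0=0$, a solution of Step 1 of Algorithm \ref{alg:1} would minimize $|\phi|^2+\frac12(r+1/s)|B\phi-h|^2$, whose infimum $0$ is not attained.}
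\end{enumerate}
In constrained transport, $\mu$ is the pair of density and momentum, $\phi$ is a potential, $B$ is the time-space gradient and $I$ encodes the constraint. The functional $G$ is linear and carries the initial and final densities, while $F$ is the indicator function of a convex set \cite{BB,KN}.

\section{Computational Methods}
\label{sec:methods}

Kerrache and Nakauchi add four unknowns $p,b,\nu,\eta\in H$ and work with
\begin{equation}
\label{eq:Lrs}
\Lag_{r,s}(\phi,q,p,b,\mu,\nu,\eta)=\Lag_{p,\mu}(\phi,\nu)+\Lag_{b,\mu}(q,\eta)+\ip{\mu}{p-b}-I(\mu),
\end{equation}
which is minimized in $(\phi,q,p,b)$ and maximized in $(\mu,\nu,\eta)$. Here
\begin{align*}
\Lag_{p,\mu}(\phi,\nu)&=G(\phi)+\ip{\nu}{B\phi-p}+\tfrac r2|B\phi-p|^2-\tfrac s2|\nu-\mu|^2,\\
\Lag_{b,\mu}(q,\eta)&=F(q)+\ip{\eta}{b-q}+\tfrac r2|b-q|^2-\tfrac s2|\eta-\mu|^2.
\end{align*}
The first theorem is \cite[Theorem 1]{KN}, whose unaugmented Lagrangian is the case $r=s=0$.

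\begin{theorem}[Equivalence of \eqref{eq:L} and \eqref{eq:Lrs}]
\label{thm:equivalence}
Let $r,s\ge0$. The saddle points of $\Lag_{r,s}$ are exactly the points $(\phi,q,B\phi,q,\mu,\mu,\mu)$ for which $(\phi,q,\mu)$ is a saddle point of $\Lag$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof-equivalence}.
\end{proof}

From now on $r,s>0$ and $c=r+1/s$. Both algorithms update $\mu$ by the map
\[
M(p,b,\nu,\eta)=\operatorname*{arg\,min}_{\mu\in H}\Big[I(\mu)+s\big|\mu-\tfrac12\big(\nu+\eta+(p-b)/s\big)\big|^2\Big].
\]
We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. Uniform convexity has the same meaning as in \cite{KN} and is recalled in Definition \ref{def:uc}.

\begin{algorithm}[ht]
\caption{Algorithm 1 of \cite{KN}}
\label{alg:1}
\begin{algorithmic}
\State Choose any $p^0,b^0,\mu^0\in H$. For $n=0,1,\dots$:
\State (1) let $(\phi^n,\nu^n)$ be a saddle point of $\Lag_{p^n,\mu^n}$;
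\State (2) $p^{n+1}=p^n-\rho c\,(p^n-B\phi^n)$;
\State (3) let $(q^n,\eta^n)$ be a saddle point of $\Lag_{b^n,\mu^n}$;
\State (4) $b^{n+1}=b^n-\rho c\,(b^n-q^n)$;
\State (5) $\mu^{n+1}=M(p^{n+1},b^{n+1},\nu^n,\eta^n)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm \ref{alg:1}]
\label{thm:alg1}
Let $(\phi^*,q^*,p^*,b^*,\mu^*,\nu^*,\eta^*)$ be a saddle point of $\Lag_{r,s}$, and let
\begin{equation}
\label{eq:step1}
0<\rho<\frac{2rs^2+s}{(1+rs)^2}.
\end{equation}
Then the iterates are well defined and have the following properties.
\begin{enumerate}
\item $F(q^n)+G(\phi^n)-I(\mu^n)+\ip{\mu^n}{p^n-b^n}\to\Lag(\phi^*,q^*,\mu^*)$.
\item $(\phi^n,q^n,p^n,b^n,\mu^n,\nu^n,\eta^n)$ converges weakly to a saddle point $(\hat\phi,\hat q,B\hat\phi,\hat q,\hat\mu,\hat\mu,\hat\mu)$ of $\Lag_{r,s}$.
\item If $G$ is uniformly convex on bounded sets, then $\phi^n\to\phi^*$ and $p^n\to B\phi^*$. If $F$ is, then $q^n,b^n\to q^*$. If $I$ is, then $\mu^n,\nu^n,\eta^n\to\mu^*$.
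\end{enumerate}
\end{theorem}
\begin{proof}
See Sections \ref{sec:step} and \ref{sec:proof-convergence}.
\end{proof}

This contains \cite[Theorem 2]{KN}. There $F$ and $G$ are both assumed uniformly convex on bounded sets, so by item 3 the limit in item 2 is $(\phi^*,q^*,p^*,b^*,\hat\mu,\hat\mu,\hat\mu)$. In the same way, the next theorem contains \cite[Theorem 3]{KN}.

\begin{algorithm}[ht]
\caption{Algorithm 4 of \cite{KN}}
\label{alg:2}
\begin{algorithmic}
\State Choose any $p^0,b^0,\nu^0,\eta^0,\mu^1\in H$. For $n=1,2,\dots$:
\State (1) let $\phi^n$ minimize $\Lag_{p^{n-1},\mu^n}(\cdot,\nu^{n-1})$;
\State (2) $p^n=p^{n-1}-\rho_r\big(\mu^n-\nu^{n-1}+r(p^{n-1}-B\phi^n)\big)$;
\State (3) $\nu^n=\nu^{n-1}+\rho_s\big(B\phi^n-p^{n-1}-s(\nu^{n-1}-\mu^n)\big)$;
\State (4) let $q^n$ minimize $\Lag_{b^{n-1},\mu^n}(\cdot,\eta^{n-1})$;
\State (5) $b^n=b^{n-1}-\rho_r\big(\eta^{n-1}-\mu^n+r(b^{n-1}-q^n)\big)$;
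\State (6) $\eta^n=\eta^{n-1}+\rho_s\big(b^{n-1}-q^n-s(\eta^{n-1}-\mu^n)\big)$;
\State (7) $\mu^{n+1}=M(p^n,b^n,\nu^n,\eta^n)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm \ref{alg:2}]
\label{thm:alg2}
Theorem \ref{thm:alg1} holds for Algorithm \ref{alg:2} when \eqref{eq:step1} is replaced by $\rho_r,\rho_s>0$ and
\begin{equation}
\label{eq:step2}
\min\{2r-\rho_rr^2-\rho_s,\ 2s-\rho_r-\rho_ss^2\}>|\rho_rr-\rho_ss|.
\end{equation}
\end{theorem}
\begin{proof}
See Sections \ref{sec:step} and \ref{sec:proof-convergence}.
\end{proof}

\section{Conclusion}

Both convergence theorems of \cite{KN} follow from one perturbed optimality condition and the positivity of one quadratic form in two residuals. Weak convergence and convergence of the values need no uniform convexity. This is relevant to transport, where neither $F$ nor $G$ has that property. The proof also shows that Steps 1 and 3 of Algorithm \ref{alg:1} are each a single minimization, so the inner loops used for them in \cite{KN} can be omitted.

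As in \cite{KN}, the existence of a saddle point is a hypothesis. The further variant that updates $\mu$ twice per iteration has no convergence theorem there and is not treated here.

\section*{Supporting Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Results on optimization in Hilbert spaces}

\begin{definition}[Uniform convexity \cite{GL,KN}]
\label{def:uc}
A convex functional $f$ is uniformly convex on a set $U$ if there is a strictly increasing $\Psi:\R^+\to\R^+$ with $\Psi(0)=0$ such that $\ip{g-g'}{v-v'}\ge\Psi(|v-v'|)$ whenever $v,v'\in U$, $g\in\partial f(v)$ and $g'\in\partial f(v')$.
\end{definition}

\begin{proposition}[Standard facts \cite{BC}]
\label{prop:facts}
Let $f$ be a proper, convex, lower semi-continuous functional on a Hilbert space.
\begin{enumerate}
\item $f$ is weakly lower semi-continuous, and $\ip{g-g'}{v-v'}\ge0$ for $g\in\partial f(v)$ and $g'\in\partial f(v')$.
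\item If $h$ is convex and differentiable, then $v$ minimizes $f+h$ if and only if $-\nabla h(v)\in\partial f(v)$. If $h$ is also strongly convex, there is exactly one such $v$.
\item Every bounded sequence has a weakly convergent subsequence.
\item A bounded injective operator $B$ with closed range is bounded below: $|B\phi|\ge\beta|\phi|$ for some $\beta>0$.
\end{enumerate}
\end{proposition}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:equivalence}}
\label{sec:proof-equivalence}

\begin{proof}
Define two residuals in $H^2$ by
\begin{equation}
\label{eq:residuals}
u=(u_1,u_2)=(B\phi-p,\ b-q),\qquad w=(w_1,w_2)=(\mu-\nu,\ \mu-\eta).
\end{equation}
Substituting $p-b=B\phi-q-u_1-u_2$ in \eqref{eq:Lrs} gives
\begin{equation}
\label{eq:decoupling}
\Lag_{r,s}=\Lag(\phi,q,\mu)+\Big[\tfrac r2|u|^2-\ip uw-\tfrac s2|w|^2\Big].
\end{equation}
The maps $(\phi,q,p,b)\mapsto(\phi,q,u)$ and $(\mu,\nu,\eta)\mapsto(\mu,w)$ are bijective changes of the minimizing and of the maximizing variables. After these changes the two summands share no variable, so a saddle point of the sum is the same as a saddle point of each. The saddle points of the bracket are the solutions of $ru-w=0$ and $u+sw=0$, that is, $u=w=0$.
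\end{proof}

\subsection{One iteration of either algorithm}
\label{sec:step}

We first check that the iterates exist. By Proposition \ref{prop:facts}(2), Steps 1 and 3 of Algorithm \ref{alg:1} are equivalent to
\begin{equation}
\label{eq:subproblems}
\begin{aligned}
\nu^n&=\mu^n+(B\phi^n-p^n)/s, &\qquad -B^t\big(\nu^n+r(B\phi^n-p^n)\big)&\in\partial G(\phi^n),\\
\eta^n&=\mu^n+(b^n-q^n)/s, & \eta^n+r(b^n-q^n)&\in\partial F(q^n).
\end{aligned}
\end{equation}
Once $\nu^n$ and $\eta^n$ are eliminated, the inclusions say that $\phi^n$ minimizes $G(\phi)+\ip{\mu^n}{B\phi}+\frac c2|B\phi-p^n|^2$ and that $q^n$ minimizes $F(q)-\ip{\mu^n}{q}+\frac c2|b^n-q|^2$. Since $B$ is bounded below, these and all the other minimizations in the two algorithms have a strongly convex quadratic part. Each step therefore has exactly one solution.

For $x=(\phi,q,\mu)\in V\times H^2$, put
\[
\Phi(x)=G(\phi)+F(q)+I(\mu),\qquad Sx=(-B^t\mu,\ \mu,\ B\phi-q),\qquad Px=(B\phi,\ q,\ \mu,\ \mu).
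\]
Then $\partial\Phi(x)=\partial G(\phi)\times\partial F(q)\times\partial I(\mu)$, $\ip{Sx}{x}=0$, and $P$ is bounded and bounded below. Let $x^n=(\phi^n,q^n,\mu^n)$. For $n\ge2$, take as state the quadruple $z^n$ from which $\mu^n=M(z^n)$ is computed, and choose weights $\tau,\sigma$ as follows:
\[
\begin{array}{lll}
\text{Algorithm \ref{alg:1}:}& z^n=(p^n,b^n,\nu^{n-1},\eta^{n-1}), & (\tau,\sigma)=(\rho,1/s);\\[2pt]
\text{Algorithm \ref{alg:2}:}& z^n=(p^{n-1},b^{n-1},\nu^{n-1},\eta^{n-1}), & (\tau,\sigma)=(\rho_r,\rho_s).
\end{array}
\]
Let $Z$ be $H^4$ with the Hilbert norm given by $\|(p,b,\nu,\eta)\|^2=(|p|^2+|b|^2)/\tau+(|\nu|^2+|\eta|^2)/\sigma$. The adjoint of $P:V\times H^2\to Z$ is $P^t(p,b,\nu,\eta)=(B^tp/\tau,\ b/\tau,\ (\nu+\eta)/\sigma)$.

\begin{lemma}[One iteration]
\label{lem:step}
For Algorithm \ref{alg:1} under \eqref{eq:step1}, and for Algorithm \ref{alg:2} under \eqref{eq:step2}, there is $\gamma>0$ such that for all $n\ge2$,
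\begin{gather}
Sx^n-\varepsilon^n\in\partial\Phi(x^n),\qquad\text{where }\varepsilon^n=P^t(z^{n+1}-z^n),\label{eq:inclusion}\\
Q_n:=\|z^n-Px^n\|^2-\|z^{n+1}-Px^n\|^2\ge\gamma\|z^n-Px^n\|^2.\label{eq:closer}
\end{gather}
\end{lemma}

\begin{proof}
Write $x^n=(\phi,q,\mu)$ and $z^n=(p,b,\nu,\eta)$, and define $u,w$ by \eqref{eq:residuals}. Put $e=u+sw$. Put $d=cu$ for Algorithm \ref{alg:1} and $d=ru-w$ for Algorithm \ref{alg:2}. In both cases
\begin{equation}
\label{eq:update}
Px^n-z^n=(u_1,-u_2,w_1,w_2),\qquad z^{n+1}-z^n=(\tau d_1,-\tau d_2,\sigma e_1,\sigma e_2).
\end{equation}
For Algorithm \ref{alg:1}, the second formula consists of Steps 2 and 4 and the equalities in \eqref{eq:subproblems}. For Algorithm \ref{alg:2}, it consists of Steps 2, 5, 3 and 6. Also, in both cases,
\[
-B^t(\mu+d_1)\in\partial G(\phi),\qquad \mu+d_2\in\partial F(q),\qquad B\phi-q-e_1-e_2\in\partial I(\mu).
\]
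For Algorithm \ref{alg:1}, the first two inclusions are those of \eqref{eq:subproblems}. For Algorithm \ref{alg:2}, they are the optimality conditions of Steps 1 and 4, because $\mu+d_1=\nu+ru_1$ and $\mu+d_2=\eta+ru_2$. The third is the optimality condition $p-b-s(w_1+w_2)\in\partial I(\mu)$ for $\mu=M(z^n)$. Since $\varepsilon^n=(B^td_1,-d_2,e_1+e_2)$, this proves \eqref{eq:inclusion}.

By \eqref{eq:update}, $Q_n=2\ip ud+2\ip we-\tau|d|^2-\sigma|e|^2$. Inserting $d$ and $e$ gives
\[
Q_n=\begin{cases}
(2r+1/s-\rho c^2)|u|^2+s|w|^2 & \text{for Algorithm \ref{alg:1}},\\[2pt]
(2r-\rho_rr^2-\rho_s)|u|^2+(2s-\rho_r-\rho_ss^2)|w|^2+2(\rho_rr-\rho_ss)\ip uw & \text{for Algorithm \ref{alg:2}}.
\end{cases}
\]
Condition \eqref{eq:step1} says that $2r+1/s-\rho c^2>0$. Under \eqref{eq:step2}, the mixed term is absorbed by $2|\ip uw|\le|u|^2+|w|^2$. In either case $Q_n$ is at least a fixed positive multiple of $|u|^2+|w|^2$, and hence of $\|z^n-Px^n\|^2$.
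\end{proof}

\subsection{Proof of Theorems \ref{thm:alg1} and \ref{thm:alg2}}
\label{sec:proof-convergence}

\begin{proof}
For $x=(\phi,q,\mu)$ and $x'=(\phi',q',\mu')$ in the domain of $\Phi$, the definitions and $\ip{Sx'}{x'}=0$ give
\begin{equation}
\label{eq:gap}
\Lag(\phi',q',\mu)-\Lag(\phi,q,\mu')=\Phi(x')-\Phi(x)+\ip{Sx'}{x-x'}.
\end{equation}
Thus $x'$ is a saddle point of $\Lag$ if and only if $Sx'\in\partial\Phi(x')$. By Theorem \ref{thm:equivalence}, $x^*=(\phi^*,q^*,\mu^*)$ is such a point. From \eqref{eq:inclusion}, the monotonicity of $\partial\Phi$ and the skewness of $S$,
\[
0\le\Delta_n:=\ip{Sx^n-\varepsilon^n-Sx^*}{x^n-x^*}=\ip{z^{n+1}-z^n}{Px^*-Px^n}_Z.
\]
Expanding the four squared distances, two of which are in $Q_n$, yields the identity
\begin{equation}
\label{eq:fejer}
\|z^n-Px^*\|^2-\|z^{n+1}-Px^*\|^2=2\Delta_n+Q_n.
\end{equation}
Both terms on the right are nonnegative. Hence $\|z^n-Px^*\|$ converges, $\Delta_n\to0$ and $Q_n\to0$. By \eqref{eq:closer}, $z^n-Px^n\to0$ and $z^{n+1}-Px^n\to0$. It follows that $\varepsilon^n\to0$, that $x^n$ is bounded, and that $(p^n,b^n,\nu^n,\eta^n)-Px^n\to0$. It is therefore enough to prove the three items with $(p^n,b^n,\nu^n,\eta^n)$ replaced by $Px^n$.

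\emph{Item 1.} By \eqref{eq:gap}, the inclusion \eqref{eq:inclusion} means that
\begin{equation}
\label{eq:almost}
\Lag(\phi^n,q^n,\mu)-\Lag(\phi,q,\mu^n)\le\ip{\varepsilon^n}{x-x^n}\qquad\text{for all $x$ in the domain of $\Phi$}.
\end{equation}
The right side tends to zero uniformly for $x$ in a bounded set. Taking $x=(\phi^n,q^n,\mu^*)$ and then $x=(\phi^*,q^*,\mu^n)$ gives the two middle inequalities in
\[
\Lag(x^*)\le\Lag(\phi^n,q^n,\mu^*)\le\Lag(x^n)+o(1)\le\Lag(\phi^*,q^*,\mu^n)+o(1)\le\Lag(x^*)+o(1).
\]
The outer two hold because $x^*$ is a saddle point. So $\Lag(x^n)\to\Lag(x^*)$.

\emph{Item 2.} For fixed $x$, the left side of \eqref{eq:almost} is $\Phi(x^n)$ plus a continuous affine function of $x^n$, so it is weakly lower semi-continuous in $x^n$. Every weak cluster point of $x^n$ is therefore a saddle point of $\Lag$, and may take the place of $x^*$ in \eqref{eq:fejer}. If $\hat x$ and $\tilde x$ are two cluster points, then $\|z^n-P\hat x\|^2-\|z^n-P\tilde x\|^2$ converges, and so does $\ip{z^n}{P\hat x-P\tilde x}_Z$. Since $z^n\rightharpoonup P\hat x$ along one subsequence and $z^n\rightharpoonup P\tilde x$ along another, $\|P\hat x-P\tilde x\|^2=0$. Thus $\hat x=\tilde x$, and the bounded sequence $x^n$ converges weakly to $\hat x$. Theorem \ref{thm:equivalence} gives item 2.

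\emph{Item 3.} The number $\Delta_n$ is the sum of three nonnegative terms of the form $\ip{g-g'}{v-v'}$, one for each of $\partial G$, $\partial F$ and $\partial I$. If $G$ is uniformly convex on a ball containing $\phi^*$ and all $\phi^n$, then $\Psi(|\phi^n-\phi^*|)\le\Delta_n\to0$, so $\phi^n\to\phi^*$. The same argument applies to $F$ and $q^n$, and to $I$ and $\mu^n$.
\end{proof}

\begin{remark}
Condition \eqref{eq:step2} was used only to prove \eqref{eq:closer}, and it can be relaxed. For Algorithm \ref{alg:2}, one has $s|d|^2+r|e|^2=(1+rs)(r|u|^2+s|w|^2)$, and hence $Q_n=\big(\frac{2s}{1+rs}-\rho_r\big)|d|^2+\big(\frac{2r}{1+rs}-\rho_s\big)|e|^2$. So Theorem \ref{thm:alg2} holds whenever $0<\rho_r<2s/(1+rs)$ and $0<\rho_s<2r/(1+rs)$. For example, $(r,s,\rho_r,\rho_s)=(1,3,1.2,0.1)$ meets these bounds but not \eqref{eq:step2}.
\end{remark}

\end{document}
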